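# When Privacy Is Free in $K$-Sample Event Detection: Optimal Error Exponents from a Constant-Length Modulo-2 Sum

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $K$ arbitrarily dependent sensors takes measurements in a countable alphabet. It must decide whether the sensors' marginal distributions agree or whether two of them differ by a given gap in an integral probability metric, defined by an arbitrary bounded class of features. Suppose that at every gap some protocol with finite leakage does better than guessing, however slightly. We prove that every type-I error exponent below the centralized optimum is then attained, at every gap, by a single masked modulo-2 sum. Its length, which bounds the leakage to any coalition, depends neither on the number of sensors nor on the number of measurements. More generally, each class has a critical gap, described by kernel embeddings of tuples of measurements. Below it no finite-leakage protocol beats guessing. Above it the same sum attains an explicit exponent that cannot be improved in general. The protocol uses public randomness, and privacy is information-theoretic against honest-but-curious coalitions of the fusion center and sensors.

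**Index Terms.** Event detection, $K$-sample problem, error exponent, maximal leakage, secure summation.

## I. Introduction

In privacy preserving event detection, sensors let a fusion center decide whether their measurement distributions agree while keeping the measurements hidden. Wang and Wong [1] showed that on a fixed finite alphabet this can be done with the optimal type-I error exponent. Their sensors add zero-modulo-sum (ZMS) masks to the square roots of their types, and the fusion center reads a Hellinger diameter off the sum. The measurements must be quantized beforehand, and the privacy guarantee is conditional on the sum, which has one entry per letter. This paper determines when the conclusion that privacy costs nothing in the exponent survives without a fixed quantizer and with an unconditional bound on the leakage.

### A. $K$-sample problem

Many tests of homogeneity compare marginals through the largest difference in the mean of a feature, taken over some class. Threshold features give the Kolmogorov–Smirnov tests [2], and balls in reproducing kernel Hilbert spaces give the maximum mean discrepancy [3]. General classes are studied in [4]. Error exponents on infinite alphabets are known for tests that see the raw data [5], [6]. Exponents with very short messages were obtained for finite alphabets in [7], [8].

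We treat every bounded class on every countable alphabet. Each class has a *critical gap* $\rho_*\in[0,1]$. Below it, finite leakage rules out any advantage over guessing. Above it, the classical null hypothesis of equal marginals can be tested with constant leakage and exponentially small type-I error. When $\rho_*=0$, the exponent can be brought arbitrarily close to that of a detector holding all the raw data.

### B. Privacy protection

For two parties on a finite alphabet, Andoni, Malkin and Nosatzki [9] determined, up to logarithmic factors, how the communication needed for closeness testing trades against the number of samples. Kurri *et al.* [10] hide the underlying distribution from a non-colluding server, also on a finite alphabet. Locally private two-sample tests are studied in [11]. These works do not address optimal exponents at constant leakage.

For learning, as opposed to testing, a class of sets can be handled privately exactly when it is online learnable, that is, when its Littlestone dimension is finite [12], [13]. This equivalence fails for partial classes [14]. In our setting, kernel balls and Littlestone classes have $\rho_*=0$, while some online learnable real-valued classes have $\rho_*=1$.

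### C. Zero-modulo-sum obfuscation

A weak private test can be repeated on disjoint blocks of measurements. This gives an exponent that degrades with the weak test's advantage, and leakage that grows linearly with the number of measurements.

We instead use the weak test only to decide which *parts* of two types look alike. Each sensor lists the ways of cutting its type into a fixed number of parts, and labels the parts with random features. A list is a set of types on an artificial finite alphabet, and these types obey the same large deviation bound as those of a true quantizer. Only the set of lists that occur matters, so one modulo-2 sum suffices.

Several ingredients are borrowed. Lemma 9 combines Csiszár's conditioning method [15] with the chain-rule proof of the finite de Finetti theorem [16]. Computing a logical OR by a sum of random elements is standard [17]. Extracting a Hilbert space embedding from a protocol follows [18], [19], and our square-root version of it extends the device of [1]. Our constants are very large and have not been optimized.

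## II. Notation and Assumptions

### A. Basic Notation

The alphabet $\mathcal X$ is finite or countably infinite, and $\mathcal K=\{1,\dots,K\}$ with $K\ge2$. Logarithms are to base 2. We write $\mathcal P(\mathcal X)$ for the set of distributions, $\mathrm{TV}$ for total variation distance and $D$ for relative entropy. The image of $p$ under a map or channel $V$ is $Vp$. For a bounded scalar or vector function $\psi$ on $\mathcal X^s$, put
$$\psi(p)=\mathbb E\,\psi(X_1,\dots,X_s),\qquad X_i\ \text{i.i.d.}\sim p .$$

A *feature class* is a set $\mathcal F$ of functions from $\mathcal X$ to $[0,1]$. Its integral probability metric is
$$d_{\mathcal F}(p,q)=\sup_{f\in\mathcal F}|f(p)-f(q)|\le \mathrm{TV}(p,q).$$
The class is *normalized* if $\sup_{f,x,x'}(f(x)-f(x'))=1$. Any uniformly bounded class with a nonconstant member can be normalized by shifts and a common rescaling.

**Definition 1.** $\mathcal F$ is *kernel dominated at gap* $\rho>0$ if there are $s\ge1$, $c>0$ and a map $\Phi$ from $\mathcal X^s$ to the unit ball of a Hilbert space such that
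$$d_{\mathcal F}(p,q)\ge\rho\ \Longrightarrow\ \|\Phi(p)-\Phi(q)\|\ge c .$$
The *critical gap* $\rho_*$ is the infimum of such $\rho$.

Every $\rho>1$ qualifies vacuously, so $\rho_*\le1$.

### B. Protocols

In a *one-shot protocol*, the fusion center and the sensors hold keys $Z_0,Z_1,\dots,Z_K$. The keys include all coins, are independent of the measurements, and may have any joint distribution. Each sensor sends one message, and the fusion center decides from the messages and $Z_0$.

A *ZMS protocol of length $B$* is the following special case. All parties share a public random string of unrestricted length. Sensor $k$ computes $v_k\in\mathbb F_2^B$ and sends it with a private mask added. The masks are uniform subject to having sum zero, and the decision uses only $\bigoplus_k v_k$. The key exchange of [1] produces such masks when its encryption is treated as ideal.

An *interactive protocol* has finitely many rounds of finite messages over private channels. The parties have independent private coins and a public random string.

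### C. Threat Model

The attacker consists of the fusion center and a set $\mathcal L\subsetneq\mathcal K$ of sensors. It follows the protocol and has unlimited computing power. In a one-shot protocol, its *view* consists of its keys and the other sensors' messages. The law of the view depends only on the array $x\in\mathcal X^n$ of all $n$ measurements made outside $\mathcal L$. Let $w_x$ be its density with respect to a common dominating measure.

**Definition 2.** For a one-shot protocol:

1. The *leakage* is the maximal leakage $\log\int\sup_x w_x$ of [20].
2. The view is *$(\epsilon,\delta)$-differentially private* if $\int_E w_x\le e^\epsilon\int_E w_{x'}+\delta$ for all events $E$ and all $x,x'$ differing in one measurement.
3. Fix all entries of $x$ but one, and let the remaining entry be the $I$th of $M$ known candidates, with $I$ uniform. Let $e_M$ be the supremum, over these choices and all estimators, of the probability of recovering $I$ from the view. The *exposure* is $e_*=\inf_M e_M$.

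Leakage at most $B$ means that the view multiplies the probability of guessing any function of the measurements by at most $2^B$, under any prior. Exposure measures reconstruction of a raw measurement by an informed attacker [21], and bounding it is a weak requirement. Leakage $B$ gives $e_M\le2^B/M$, so $e_*=0$. Differential privacy gives $e_M\le e^\epsilon/M+\delta$, so $e_*\le\delta$.

A protocol has *finite leakage* if one of the following holds for some nonempty $\mathcal L\subsetneq\mathcal K$:

- It is one-shot and its leakage is finite.
- It is interactive, and the transcript between the attacker and $\mathcal K\setminus\mathcal L$, including the public string, has bounded maximal leakage about each side's measurements, uniformly over the other side's measurements.

The bound may depend arbitrarily on the number of measurements. Our impossibility results do not cover interactive protocols whose privacy rests on computational assumptions or on an honest majority.

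## III. Event Detection

### A. Problem Formulation

The sensors observe $t$ independent draws from an unknown $p\in\mathcal P(\mathcal X^K)$. Sensor $k$ sees the $k$th coordinate, whose law is $p_k$. For $0\le d_0<d_1<1$, the hypotheses are
$$H_0:\ \max_{k,l}\mathrm{TV}(p_k,p_l)\le d_0,\qquad H_1:\ \max_{k,l}d_{\mathcal F}(p_k,p_l)\ge d_1 .\tag{1}$$
The tolerance under $H_0$ is measured in total variation, and $d_0=0$ is the classical $K$-sample null. As in [1], the dependence across sensors is unrestricted.

Let $\mu_t$ and $\lambda_t$ be the worst-case error probabilities under $H_0$ and $H_1$. The *advantage* is $\Delta=\max\{0,1-\mu_t-\lambda_t\}$.

### B. Error Exponents

For $d_0\le u\le1$, put
$$A(u)=D\Big(\mathrm{Ber}\big(\tfrac{1+u}2\big)\,\Big\|\,\mathrm{Ber}\big(\tfrac{1+d_0}2\big)\Big).$$

**Theorem 3.** Let $\mathcal F$ be normalized. When $d_1>\rho_*$, put $v=(d_1-\rho_*)/(1-\rho_*)$.

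(i) Any sequence of tests with $\limsup\lambda_t<1$, even with access to all measurements, has $\limsup-\frac1t\log\mu_t\le A(d_1)$.

(ii) Suppose $d_1>\rho_*$ and $v>d_0$. For every $0<\alpha<A(v)$ and $\lambda\in(0,1)$ there are $B$ and $t_0$ with the following property. For all $K\ge2$ and $t\ge t_0$, a ZMS protocol of length $B$ achieves
$$\mu_t\le K^2\,2^{-t\alpha},\qquad \lambda_t\le\lambda .$$
With the other parameters fixed, $B=O(\log(2/\lambda))$.

(iii) If $d_1<\rho_*$, every finite-leakage protocol has $\Delta=0$. Moreover, every one-shot protocol has exposure at least $\Delta^2/(8Kt)$ for every nonempty $\mathcal L\subsetneq\mathcal K$.

(iv) For every $\rho\in(0,1)$ there is a normalized class with $\rho_*=\rho$ for which (ii) is sharp. That is, under the conditions of (ii), finite-leakage protocols with $\limsup\lambda_t<1$ have $\limsup-\frac1t\log\mu_t\le A(v)$.

*Proof.* See Appendix A. ∎

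The protocol in (ii) leaks at most $B$ bits about all honest sensors together (Theorem 6). Parts (ii) and (iii) therefore give the following equivalence.

**Corollary 4.** For a normalized class, the following are equivalent.

(a) For $d_0=0$ and every $d_1\in(0,1)$, some finite-leakage protocol, with some $K$ and $t$, has positive advantage.

(b) $\rho_*=0$.

(c) For all $d_0<d_1$ and every fixed type-II level, every exponent below the centralized optimum $A(d_1)$ is attained by ZMS protocols whose length is independent of $K$ and $t$.

By letting $\alpha$ and $\lambda$ vary slowly in (c), any length $B_t\to\infty$ gives the exponent $A(d_1)$ itself with $\lambda_t\to0$. This is the optimality criterion of [1].

The method also handles the diameter measures of [1] when the informative quantizer is unknown. Let $\mathcal Y$ be finite, and let $d$ be a diameter measure on $\mathcal P(\mathcal Y)^K$: a continuous nonnegative function that vanishes exactly when its arguments coincide. It acts on joint distributions through their marginals. The optimal exponent of [1, Theorem 6] is $\alpha_*(d_1)$, where
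$$\alpha_*(\gamma)=\min\{D(q\|r):\ q,r\in\mathcal P(\mathcal Y^K),\ d(q)\ge\gamma,\ d(r)\le d_0\}.$$
Let $\mathcal W$ be a family of channels from $\mathcal X$ to $\mathcal Y$, each applied to all sensors independently. For $0\le d_0<d_1\le\max d$, consider
$$H_0:\ d(Vp)\le d_0\ \text{ for every channel }V:\mathcal X\to\mathcal Y,\qquad H_1:\ d(Wp)\ge d_1\ \text{ for some }W\in\mathcal W.\tag{2}$$

**Theorem 5.** Suppose the class $\{W(S\mid\cdot):W\in\mathcal W,\ S\subseteq\mathcal Y\}$ has critical gap zero. For every $0<\alpha<\alpha_*(d_1)$ and $\lambda\in(0,1)$, problem (2) has ZMS protocols with $\mu_t\le2^{-t\alpha}$ and $\lambda_t\le\lambda$ for all large $t$. Their length is independent of $t$ but may depend on $K$.

*Proof.* See Appendix B. ∎

For the Hellinger diameter, $H_0$ contains every $p$ whose unquantized diameter is at most $d_0$. If, in addition, $\mathcal W$ contains a deterministic quantizer onto $\mathcal Y$, then (2) contains the problem of [1]. In that case $\alpha_*(d_1)$ cannot be improved even without privacy.

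## IV. Privacy Preserving Protocol

### A. Random Features and Reports

Suppose $\mathcal F$ is kernel dominated at gap $\rho$, with data $s,c,\Phi$. Let $G$ be the centered Gaussian process on $\mathcal X^s$ with covariance $\langle\Phi(x),\Phi(y)\rangle$. Choose $T=T(c)$ so that clipping $G(x)$ to $[-T,T]$ changes it by at most $c/4$ in $L^2$. Dividing the clipped process by $T$ gives a random function $\varphi:\mathcal X^s\to[-1,1]$. By the triangle inequality,
$$d_{\mathcal F}(p,q)\ge\rho\ \Longrightarrow\ \mathbb E(\varphi(p)-\varphi(q))^2\ge c':=(c/2T)^2 .\tag{3}$$

Let $\kappa$ be the number of sensors compared at once. We take $\kappa=2$ for Theorem 3 and $\kappa=K$ for Theorem 5. For $\varepsilon\in(0,1/2)$, set
$$J=\Big\lceil\tfrac3\varepsilon\big(\tfrac{3\kappa}\varepsilon+1\big)^\kappa\Big\rceil,\quad \Lambda=2\kappa J,\quad m=\big\lceil(4\Lambda^{2s}/c')^2\big\rceil,\quad \zeta=\sqrt{c'}/6 .$$
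Let $\boldsymbol\varphi=(\varphi_1,\dots,\varphi_m)$ consist of independent copies of $\varphi$. Let $\Gamma$ be a finite $(\zeta/2)$-net of $[-1,1]^m$ in the maximum norm.

Consider a measurement sequence $x$ with type $\hat q$. A *split* of $\hat q$ is a tuple of distributions $r_1,\dots,r_J$, called its parts, such that
$$\frac{1-\varepsilon}J\sum_{j=1}^J r_j\le\hat q\quad\text{pointwise}.\tag{4}$$
The *score* of a word $\tau\in\Gamma^J$ is
$$\sigma(x,\tau)=\min_{\text{splits}}\ \max_j\|\boldsymbol\varphi(r_j)-\tau_j\|_\infty .$$
The sensor's *report* is a random subset of $\Gamma^J$. It contains every word with $\sigma\le\zeta$ and no word with $\sigma>2\zeta$. Each remaining word is included independently with probability
$$\big(1+\exp(\sqrt t\,(\sigma-3\zeta/2))\big)^{-1}.\tag{5}$$
Every report is nonempty, since $r_1=\dots=r_J=\hat q$ is a split.

Each word has a type on $\Gamma$. For a threshold $\gamma>0$, two reports are *compatible* if they contain words whose types are at total variation distance less than $\gamma$. In particular, every report is compatible with itself.

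### B. Privacy-preserving Protocol

The following steps are run in $R=\lceil8\ln(2/\lambda)\rceil$ independent parallel copies on the same measurements.

*Phase 1.* The parties draw $\boldsymbol\varphi$ from the public string and obtain their masks.

*Phase 2.* Each sensor computes its report. It forms a binary vector indexed by all subsets of $\Gamma^J$. The entry indexed by its own report is a private fair bit, and all other entries are zero. It sends this vector with its mask added.

*Phase 3.* The fusion center adds the messages and calls a report *marked* if its entry in the sum is 1.

The fusion center declares $H_1$ if some copy contains two marked reports that are incompatible. The total length is $B=R\,2^{|\Gamma|^J}$. It does not involve $K$ or $t$, and it depends on $\mathcal X$ and $\mathcal F$ only through $\rho$, $s$ and $c$.

### C. Examples

*1) Kernel tests.* For the unit ball of a reproducing kernel Hilbert space with a bounded kernel, after normalization, Definition 1 holds at every gap with $s=1$. Thus $\rho_*=0$.

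*2) Littlestone classes.* Let $\mathcal F$ be a countable class of sets with finite Littlestone dimension. By [22], for any fixed accuracy and confidence, a $(1,\delta)$-differentially private algorithm estimates the empirical means of all $f\in\mathcal F$ simultaneously once $t$ exceeds a polynomial in $\log(1/\delta)$. The class also has finite VC dimension, so these means converge uniformly. Let two sensors send such estimates with $\delta=t^{-2}$. For $d_0=0$, any gap and large $t$, comparing the estimates gives $\Delta\ge1/2$ with $e_*\le t^{-2}$. Theorem 7 below then gives $\rho_*=0$.

Tuples are needed here. Take the lines in the disjoint union of the planes $\mathbb F_\ell^2$, $\ell$ prime. This class has Littlestone dimension at most 2. Let $p$ be uniform on a random line and $q$ uniform on its plane, so that $d_{\mathcal F}(p,q)\ge1-1/\ell$. For any fixed set $S$, the mass $p(S)$ has mean $q(S)$ and variance at most $1/\ell$. So quantizing each measurement to a bounded number of levels, even at random, destroys all advantage as $\ell\to\infty$. Theorem 3 nevertheless gives every exponent below $A(d_1)$.

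*3) Thresholds.* The Kolmogorov–Smirnov class on $\mathbb N$ has $\rho_*=1$ by Lemma 12. This parallels the learning result of [12].

*4) An online learnable class with $\rho_*=1$.* Appendix C gives such a class, with sequential fat-shattering dimension $O(\eta^{-2})$ at every scale $\eta$. Hence online learnability [23] cannot replace condition (b) of Corollary 4.

## V. Privacy Analysis

### A. Main Results

**Theorem 6.** For every $\mathcal L\subsetneq\mathcal K$, the protocol of Section IV has leakage at most $B$. Its view is $(\epsilon_t,\delta_t)$-differentially private with $\epsilon_t=O(t^{-1/2})$ and $\delta_t=e^{-\Omega(\sqrt t)}$.

**Theorem 7.** Suppose a protocol for (1) has advantage $\Delta>0$ and satisfies one of the following:

(i) It has finite leakage.

(ii) It is one-shot and, for some nonempty $\mathcal L\subsetneq\mathcal K$, it has $e_*<\Delta^2/(8n)$, where $n=t(K-|\mathcal L|)$.

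Then $\mathcal F$ is kernel dominated at gap $d_1$.

### B. A Useful Lemma

**Lemma 8.** For a finite-leakage protocol, let $x$ and $y$ denote the measurements outside and inside $\mathcal L$. There are uniformly bounded vectors $U_x,U'_y$ in a Hilbert space such that $\Pr(\text{declare }H_0\mid x,y)=\langle U_x,U'_y\rangle$.

*Proof.* In an interactive protocol, group the conditional probabilities of the crossing messages according to the side that sends them. The transcript density then factors as $a_xb_y$. Given the transcript, the probability $\psi_y\in[0,1]$ of declaring $H_0$ does not depend on $x$. In a one-shot protocol the same holds for the view, with $a_x=w_x$ and $b_y=1$.

Put $a^*=\sup_xa_x$ and $b^*=\sup_yb_y$. Finite leakage gives a constant $C$ with $\int a^*b_y\le C$ and $\int a_xb^*\le C$ for all $x,y$. On the set where $a^*b^*>0$, define
$$U_x=a_x\sqrt{b^*/a^*},\qquad U'_y=\psi_yb_y\sqrt{a^*/b^*}.$$
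Their inner product in $L^2$ is $\int a_xb_y\psi_y$, and both squared norms are at most $C$. ∎

### C. Proof of Theorem 6

Condition on the public string and the attacker's keys. The honest messages are uniform subject to the value of their $B$-bit sum. Their density relative to the uniform distribution is therefore at most $2^B$, which proves the leakage bound.

Next, write a split as $r_j=\sum_i\pi_{ij}\delta_{x_i}$ with $\pi_{ij}=r_j(x_i)/(t\hat q(x_i))$. By (4), $\frac{1-\varepsilon}J\sum_j\pi_{ij}\le1/t$, so $\pi_{ij}\le2J/t$. If one measurement changes, the same weights give a split of the new type. Each $r_j$ moves by at most $2J/t$ in total variation, so each score changes by at most $4sJ/t$.

Suppose first that (5) is used for all words. The logarithms of the inclusion and exclusion probabilities are $\sqrt t$-Lipschitz in $\sigma$. Hence the $R$ reports are $(\epsilon_t,0)$-private with $\epsilon_t=4sJR|\Gamma|^J/\sqrt t$.

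The actual rule differs from this one by at most $R|\Gamma|^Je^{-\zeta\sqrt t/2}$ in total variation. So it is $(\epsilon_t,\delta_t)$-private, with $\delta_t$ equal to $1+e^{\epsilon_t}$ times that quantity. This holds for every value of the public string, and the view is obtained by post-processing the reports. ∎

### D. Proof of Theorem 7

Let $d_{\mathcal F}(p,q)\ge d_1$. Make all sensors independent, and give those in $\mathcal L$ the law $p$. If the others have law $p$, then $H_0$ holds. If they have law $q$, then $H_1$ holds. The two probabilities of declaring $H_0$ differ by at least $\Delta$.

In case (i), Lemma 8 gives $\langle U(p)-U(q),U'(p)\rangle\ge\Delta$. A multiple of $U$ is then the required $\Phi$.

In case (ii), write $w_p=\mathbb E\,w_X$ for $X\sim p^n$. The decision is a function of the view and the attacker's independent measurements. Therefore
$$\|\sqrt{w_p}-\sqrt{w_q}\|_2\ge\mathrm{TV}(w_p,w_q)\ge\Delta .\tag{6}$$
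We show that $\sqrt{w_p}$ can be approximated from a bounded number of samples.

Let $w^{(i)}$ be the density of the view given $X_1,\dots,X_i$. Fix $X_1,\dots,X_{i-1}$ and draw $M$ independent candidates for $X_i$. The maximum of the $M$ resulting densities has integral at most $Me_M$, because averaging over the later entries cannot help an estimator.

At each point, Markov's inequality shows that a candidate's density exceeds $Cw^{(i-1)}$ with probability at most $1/C$. Considering the events that exactly one candidate does so gives
$$Me_M\ge M\Big(1-\frac MC\Big)\int\mathbb E\big[w^{(i)}\mathbf 1\{w^{(i)}>Cw^{(i-1)}\}\big].$$
The integral is a probability, so it is at most $e_M+M/C$. A union bound over $i$ yields
$$\int\mathbb E\big[w_X\mathbf 1\{w_X>C^nw_p\}\big]\le\beta:=n(e_M+M/C).$$

We now use soft covering [24]. Let $\bar w$ be the average of $w_X$ over $N$ independent arrays $X$. The portion of $w_X$ exceeding $C^nw_p$ in the above sense contributes at most $2\beta$ to $\mathbb E\|\bar w-w_p\|_1$. The other portion has pointwise variance at most $C^nw_p^2$. Thus
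$$\mathbb E\|\bar w-w_p\|_1\le2\beta+\sqrt{C^n/N}.$$

Define $\Phi=\sqrt{\bar w}$, a unit vector depending on $nN$ samples. Since $\|\sqrt a-\sqrt b\|_2^2\le\|a-b\|_1$, inequality (6) gives
$$\|\Phi(p)-\Phi(q)\|\ge\Delta-2\big(2\beta+\sqrt{C^n/N}\big)^{1/2}.$$
Because $8ne_*<\Delta^2$, suitable choices of $M$, then $C$, then $N$ make the right side positive. These choices do not depend on $p$ or $q$. ∎

## VI. Conclusion

For bounded integral probability metrics on countable alphabets, a finite-leakage advantage at every gap already implies that constant leakage costs nothing in the type-I exponent. One masked modulo-2 sum suffices, whatever the size of the network. When the hypothesis fails, the critical gap marks where detection with finite leakage becomes possible under the classical null, and it gives a sharp guarantee above that point. Reducing the length of the sum to a practical size remains open.

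## Appendix A: Proof of Theorem 3

### Useful lemmas

The first lemma says that a rare symmetric event contains sequences that resemble samples from a single tilted distribution, uniformly over alphabets.

**Lemma 9.** Fix $s$ and $0<\alpha_1<\alpha_2$. There are $t_1$ and $\eta_t\to0$, depending only on these numbers, such that the following holds for $t\ge t_1$. Let $\mathcal Z$ be countable, let $p\in\mathcal P(\mathcal Z)$, and let $E\subseteq\mathcal Z^t$ be invariant under permutations of the coordinates, with $p^t(E)\ge2^{-t\alpha_1}$. Then there are $q$ with $D(q\|p)\le\alpha_2$ and a random sequence in $E$ whose type $\hat q$ satisfies
$$\mathbb E(\psi(\hat q)-\psi(q))^2\le\eta_t\quad\text{for every }\psi:\mathcal Z^s\to[-1,1].$$

*Proof.* Let $Z_1,\dots,Z_t$ have the exchangeable law $Q=p^t(\cdot\mid E)$. Put $h_j=\mathbb E\,D(Q_{Z_{j+1}\mid Z^j}\|p)$, where $Z^j=(Z_1,\dots,Z_j)$. The chain rule gives $\sum_{j<t}h_j\le t\alpha_1$. By convexity and exchangeability, $h_j$ is nondecreasing.

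Let $u=2s$ and $\ell=\lfloor\sqrt t\rfloor$. For large $t$,
$$h_{u\ell}\le a_t:=t\alpha_1/(t-u\ell).$$
So some $j\in\{0,u,\dots,u(\ell-1)\}$ has $h_{j+u}-h_j\le a_t/\ell$.

Given $Z^j$, let $q$ be the conditional law of $Z_{j+1}$. Let $S$ be the relative entropy of the conditional law of $(Z_{j+1},\dots,Z_{j+u})$ with respect to $q^u$. All marginals of this law equal $q$, so
$$\mathbb E\,S=\sum_{i=0}^{u-1}h_{j+i}-uh_j\le ua_t/\ell,\qquad \mathbb E\,D(q\|p)=h_j\le a_t .$$
Fix a value of $Z^j$ for which
$$D(q\|p)+\sqrt\ell\,S\le a_t(1+u/\sqrt\ell).$$
The right side tends to $\alpha_1$. Hence $D(q\|p)\le\alpha_2$ and $S\le\alpha_2/\sqrt\ell$ for large $t$. Take the random sequence to be $Z^t$ conditioned on this value.

With $\bar\psi=\psi-\psi(q)$, the quantity $(\psi(\hat q)-\psi(q))^2$ is the average over all index tuples of
$$\bar\psi(Z_{i_1},\dots,Z_{i_s})\,\bar\psi(Z_{i_{s+1}},\dots,Z_{i_u}).$$
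This product is bounded by 4 and has mean zero under $q^u$. If the indices are distinct and exceed $j$, exchangeability and Pinsker's inequality bound its expectation by $8\sqrt S$. The other tuples form a fraction at most $(u^2+uj)/t$, where $j\le u\sqrt t$. Both contributions tend to zero uniformly. ∎

The next lemma shows that reports contain the types of a quantized tilted distribution.

**Lemma 10.** Fix the parameters of Section IV-A and $0<\alpha_1<\alpha_2$. For all large $t$, uniformly in $\boldsymbol\varphi$ and $p\in\mathcal P(\mathcal X^\kappa)$, measurement sequences $x_1,\dots,x_\kappa$ drawn from $p^t$ have the following property with probability at least $1-2^{-t\alpha_1}$.

There exist $q\in\mathcal P(\mathcal X^\kappa)$, a map $g:\mathcal X\to\Gamma$, and words $\tau^k$ with types $a_k$, such that
$$D(q\|p)\le\alpha_2,\qquad \sigma(x_k,\tau^k)\le\zeta,\qquad \mathrm{TV}(a_k,gq_k)\le\varepsilon\quad(1\le k\le\kappa).$$

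*Proof.* Let $E$ be the event that the property fails. It is invariant under permutations of time. Suppose $p^t(E)\ge2^{-t\alpha_1}$, and take $q$ from Lemma 9 with $\mathcal Z=\mathcal X^\kappa$. We will find a sequence in $E$ that has the property.

Put $q_+=\sum_kq_k$. Group the points of its support according to the vector $(q_k(x)/q_+(x))_k$, rounded down to multiples of $\varepsilon/(3\kappa)$. There are at most $\varepsilon J/3$ groups $S_i$. Let $r^i$ be the normalized restriction of $q_+$ to $S_i$. Let $b_k(i)$ be $q_+(S_i)$ times the $k$th rounded coordinate. Then
$$\sum_ib_k(i)r^i\le q_k,\qquad \sum_ib_k(i)\ge1-\varepsilon/3 .$$
It follows that
$$\sum_i\Big\lfloor\frac{Jb_k(i)}{1-2\varepsilon/3}\Big\rfloor\ge J(1+\varepsilon/3)-\varepsilon J/3=J .$$
We can therefore choose indices $i(k,1),\dots,i(k,J)$ with
$$\frac{1-2\varepsilon/3}J\sum_jr^{i(k,j)}\le q_k .\tag{7}$$

On $S_i$, let $g$ equal a point $g_i\in\Gamma$ within $\zeta/2$ of $\boldsymbol\varphi(r^i)$. Define $g$ arbitrarily elsewhere, and set $\tau^k_j=g_{i(k,j)}$. Applying $g$ to (7) gives $(1-2\varepsilon/3)a_k\le gq_k$. Hence $\mathrm{TV}(a_k,gq_k)\le\varepsilon$.

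It remains to bound the scores. Let $\omega_{kj}=r^{i(k,j)}/q_k$ on the support of $q_k$, and let it vanish elsewhere. By (7), $0\le\omega_{kj}\le2J$. Apply Lemma 9, after scaling, to the following $\kappa J(m+1)$ functions of $s$ measurements $y_1,\dots,y_s$ of sensor $k$:
$$\omega_{kj}(y_1),\qquad \varphi_h(y_1,\dots,y_s)\prod_{i=1}^s\omega_{kj}(y_i)\quad(1\le h\le m).$$
Summing the mean squared errors shows that some sequence in $E$ makes all these errors $o(1)$ simultaneously. The bound is uniform, because the number and size of the functions are fixed.

Let $\hat q_k$ be the marginal types of this sequence. Each measure $\omega_{kj}\hat q_k$ has mass $1+o(1)$, and its normalization $\hat r_{kj}$ satisfies
$$\boldsymbol\varphi(\hat r_{kj})=\boldsymbol\varphi(r^{i(k,j)})+o(1).$$
By (7), $\frac{1-2\varepsilon/3}J\sum_j\omega_{kj}\le1$. So for large $t$ the $\hat r_{kj}$ satisfy (4), and they give $\sigma(x_k,\tau^k)\le\zeta$. This contradicts the definition of $E$. ∎

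The third lemma shows that parts with the same label are close for every feature.

**Lemma 11.** Fix $\kappa$ measurement sequences. With probability at least $1/2$ over $\boldsymbol\varphi$, all parts $r,r'$ of all splits of their types satisfy
$$\|\boldsymbol\varphi(r)-\boldsymbol\varphi(r')\|_\infty\le4\zeta\ \Longrightarrow\ d_{\mathcal F}(r,r')<\rho .$$

*Proof.* Let $\bar q$ be the average of the types. By (4), $r,r'\le\Lambda\bar q$, so $|r^s-r'^s|\le\Lambda^s\bar q^s$ pointwise. Define
$$\Xi=\sum_{x,y\in\mathcal X^s}\bar q^s(x)\bar q^s(y)\,\Big|\frac1m\sum_{h=1}^m\varphi_h(x)\varphi_h(y)-\mathbb E\,\varphi(x)\varphi(y)\Big| .$$
Expanding the squares gives, for all such $r,r'$ at once,
$$\Big|\frac1m\|\boldsymbol\varphi(r)-\boldsymbol\varphi(r')\|_2^2-\mathbb E(\varphi(r)-\varphi(r'))^2\Big|\le\Lambda^{2s}\,\Xi .$$
Since $\mathbb E\,\Xi\le m^{-1/2}$, the right side is at most $c'/2$ with probability at least $1/2$. On this event, the hypothesis gives $\mathbb E(\varphi(r)-\varphi(r'))^2\le16\zeta^2+c'/2<c'$. Now apply (3). ∎

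**Lemma 12.** For every bounded map $\Phi$ from $\mathbb N^s$ to a Hilbert space, $\|\Phi(p)-\Phi(q)\|$ can be made arbitrarily small with the support of $p$ entirely below that of $q$.

*Proof.* We may assume that $\Phi$ is symmetric and $\|\Phi\|\le1$. Fix a nonprincipal ultrafilter on $\mathbb N$. Let $\Phi_s=\Phi$, and let $\Phi_{j-1}$ be the weak limit of $\Phi_j$ in its last argument. Then
$$D_j(x_1,\dots,x_j)=\Phi_j(x_1,\dots,x_j)-\Phi_{j-1}(x_1,\dots,x_{j-1})$$
tends weakly to zero in $x_j$.

Given $\eta>0$, choose $z_1<\dots<z_{2N}$ successively. Require that any two values of the maps $D_j$, on increasing tuples of chosen points with different last entries, have inner product at most $\eta$ in absolute value. Each step imposes finitely many conditions, so weak convergence makes this possible.

Telescoping gives $|\langle\Phi(x)-\Phi_0,\Phi(y)-\Phi_0\rangle|\le s^2\eta$ whenever $x,y$ together have $2s$ distinct entries. If $p$ is uniform on any $N$ of the points, then
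$$\|\Phi(p)-\Phi_0\|^2\le s^2\eta+8s^2/N .$$
Use the first $N$ points for $p$ and the last $N$ for $q$. ∎

### Proof of (i)

Choose $f,x,x'$ with $\omega=f(x)-f(x')>d_1$. Let $\xi\sim\mathrm{Ber}((1+u)/2)$. Sensor 1 observes $x$ if $\xi=1$ and $x'$ otherwise, and all other sensors observe the opposite point. Then $u=d_0$ satisfies $H_0$ and $u=d_1/\omega$ satisfies $H_1$. Stein's lemma with its strong converse [25] bounds the exponent by $A(d_1/\omega)$. Let $\omega\to1$.

### Proof of (ii)

Every $\gamma<v$ satisfies $\gamma+(1-\gamma)\rho_*<d_1$. We can therefore choose $\gamma$, $\rho\in(\rho_*,1)$, $\varepsilon$, $\alpha_1$ and $\alpha_2$ such that
$$\gamma-2\varepsilon>d_0,\qquad \alpha<\alpha_1<\alpha_2<A(\gamma-2\varepsilon),\qquad \gamma+(1-\gamma)\rho+3\varepsilon<d_1 .\tag{8}$$
Run the protocol with $\kappa=2$.

*Type-I error.* Fix a copy of the protocol and a pair of sensors, with joint law $p$. Suppose the property of Lemma 10 holds. We claim that $\mathrm{TV}(q_1,q_2)<\gamma-2\varepsilon$.

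Otherwise, take a set $S$ with $q_1(S)-q_2(S)\ge\gamma-2\varepsilon$. Map $(x,y)$ to a random bit with mean $(1+\mathbf 1_S(x)-\mathbf 1_S(y))/2$. Its mean is at least $(1+\gamma-2\varepsilon)/2$ under $q$ and at most $(1+d_0)/2$ under $p$. Data processing gives $D(q\|p)\ge A(\gamma-2\varepsilon)>\alpha_2$, a contradiction.

It follows that $\mathrm{TV}(a_1,a_2)<\gamma$, so the two reports are compatible. Only reports held by some sensor can be marked. Hence, for large $t$,
$$\mu_t\le R\binom K2 2^{-t\alpha_1}\le K^22^{-t\alpha}.$$

*Type-II error.* Under $H_1$, fix $k,l,f$ with $f(p_k)-f(p_l)\ge d_1-\varepsilon$. Apply Hoeffding's inequality to the paired differences, which lie in $[-1,1]$. Except with probability $e^{-t\varepsilon^2/2}$,
$$f(\hat q_k)-f(\hat q_l)\ge d_1-2\varepsilon .\tag{9}$$
Condition on measurements satisfying (9). Consider a copy in which the event of Lemma 11 holds for these two sensors, and suppose their reports are compatible.

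Then more than $(1-\gamma)J$ positions of the two words can be paired so that their letters agree. Both words have score at most $2\zeta$. In the corresponding splits, paired parts therefore differ by less than $\rho$ on $f$, and the other parts differ by at most 1. The mass omitted in (4) contributes at most $\varepsilon$. Thus
$$f(\hat q_k)-f(\hat q_l)\le\gamma+(1-\gamma)\rho+\varepsilon,$$
contrary to (8) and (9).

So the reports are incompatible, and in particular distinct. Their entries in the sum are independent fair bits, so both are marked with probability $1/4$. Each copy therefore detects the event with probability at least $1/8$, independently given the measurements. For large $t$,
$$\lambda_t\le(7/8)^R+e^{-t\varepsilon^2/2}\le\lambda .$$
None of the thresholds on $t$ depends on $K$.

### Proof of (iii)

If $d_1<\rho_*$, then $\mathcal F$ is not kernel dominated at gap $d_1$. Both claims follow from Theorem 7, since $n\le Kt$.

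### Proof of (iv)

Let $\mathcal X=\{0,1\}\times\mathbb N$, and let $\mathcal F$ consist of the functions
$$(z,x)\mapsto(1-\rho)z+\rho\,\mathbf 1\{x\le j\},\qquad j\in\mathbb N .$$
The map $\Phi(z,x)=z$ gives domination at every gap above $\rho$. Lemma 12, with $z$ fixed, rules out domination at gap $\rho$. So $\rho_*=\rho$.

Fix $t$ and a finite-leakage protocol with its set $\mathcal L$. Given $\xi\in\{0,1\}^t$, let the first coordinates at time $i$ be $\xi_i$ outside $\mathcal L$ and $1-\xi_i$ inside. Let the second coordinates be independent, with law $p$ outside $\mathcal L$ and $q$ inside.

Concatenate the vectors $U$ of Lemma 8 over the finitely many $\xi$, and apply Lemma 12 to the result. This gives $p$ supported below $q$ such that, for every $\xi$, replacing $p$ by $q$ changes the acceptance probability by at most $1/t$.

Before this replacement, i.i.d. bits $\xi_i\sim\mathrm{Ber}((1+v)/2)$ satisfy $H_1$, because $(1-\rho)v+\rho=d_1$. After it, i.i.d. bits $\xi_i\sim\mathrm{Ber}((1+d_0)/2)$ satisfy $H_0$. Running the protocol with all second coordinates drawn from $q$ thus tests between these two Bernoulli laws, with errors at most $\mu_t$ and $\lambda_t+1/t$. The strong converse to Stein's lemma bounds the exponent by $A(v)$. ∎

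## Appendix B: Proof of Theorem 5

Take $\kappa=K$ and $\rho=\varepsilon$. Let $\eta>0$ bound the change in $d$ when each argument moves by at most $3\varepsilon$ in total variation. By uniform continuity, we may take $\eta\to0$ as $\varepsilon\to0$. Compactness and lower semicontinuity of $D$ make $\alpha_*$ left-continuous. We can therefore arrange that $\alpha<\alpha_1<\alpha_2<\alpha_*(d_1-2\eta)$.

Each sensor writes its reports into its own block of the sum. A copy *passes* if the $K$ reports contain words whose types satisfy
$$d(Va_1,\dots,Va_K)<d_1-\eta\quad\text{for every channel }V:\Gamma\to\mathcal Y .$$
The fusion center declares $H_0$ if all $R$ copies pass.

Under $H_0$, take $q$, $g$ and $a_k$ from Lemma 10. If $d(Vgq)\ge d_1-2\eta$ for some $V$, then
$$D(q\|p)\ge D(Vgq\|Vgp)\ge\alpha_*(d_1-2\eta)>\alpha_2,$$
which is impossible. Since $\mathrm{TV}(a_k,gq_k)\le\varepsilon$, the copy passes. Hence $\mu_t\le R2^{-t\alpha_1}\le2^{-t\alpha}$ for large $t$.

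Under $H_1$, fix $W$ with $d(Wp)\ge d_1$. With probability $1-o(1)$, uniformly in $p$ and $W$, we have $\mathrm{TV}(W\hat q_k,Wp_k)\le\varepsilon$ for all $k$.

Suppose that the event of Lemma 11 also holds. Take any words from the $K$ reports, together with splits attaining their scores. For each letter that occurs, choose one part $r$ carrying it, and let $V$ map that letter to $Wr$. Lemma 11 and (4) give $\mathrm{TV}(Va_k,W\hat q_k)\le2\varepsilon$. Therefore $d(Va_1,\dots,Va_K)\ge d_1-\eta$, and the copy fails. So $\lambda_t\le2^{-R}+o(1)\le\lambda$ for large $t$. ∎

## Appendix C: Construction for Example 4

We use the code quotients of Khot and Naor [26]. For each large even $n$, a random choice gives a linear code $C_n\subset\mathbb F_2^n$ of rate $1/2$ such that both $C_n$ and $C_n^\perp$ have minimum distance at least $n/10$. Let $\mathcal X$ be the disjoint union of the spaces $\mathbb F_2^n/C_n$, each with its normalized quotient Hamming distance.

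Put $\theta=1/200$. For $u\in\mathcal X$, let $f_u$ equal 1 within distance $\theta$ of $u$ and decrease linearly to 0 at distance $2\theta$. It vanishes everywhere else. Let $\mathcal F=\{f_u\}$.

*The critical gap is 1.* Let $p_u$ be the law of $u$ plus i.i.d. $\mathrm{Ber}(\theta/2)$ noise, modulo $C_n$. Then $f_u(p_u)\to1$ as $n\to\infty$. For independent uniform $u,u'$, a volume bound gives $\mathbb E f_u(p_{u'})\to0$. So $d_{\mathcal F}(p_u,p_{u'})\to1$ in probability.

Fix $\Phi$ on $\mathcal X^s$ with $\|\Phi\|\le1$, and regard $g(u)=\Phi(p_u)$ as a function of a uniform $u\in\mathbb F_2^n$. It is $C_n$-periodic, so its Fourier coefficients are supported on $C_n^\perp$.

Let $Y_j$ collect the $j$th bits of $s$ noisy copies of $u$, and put $M_j=\mathbb E[(-1)^{u_j}\mid Y_j]$. The $M_j$ are independent and centered, with a common $L^2$ norm $\varrho\in(0,1)$ that depends only on $s$. Since $\hat g(S)=\mathbb E[\Phi\prod_{j\in S}M_j]$, Bessel's inequality gives
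$$\sum_S\varrho^{-2|S|}\|\hat g(S)\|^2\le1 .$$
Every nonempty $S$ that contributes has $|S|\ge n/10$. Hence $\mathbb E\|g(u)-g(u')\|^2\le2\varrho^{n/5}\to0$, and domination fails at every gap below 1.

*The sequential dimension is finite.* Consider a tree of depth $N$ shattered at scale $\eta$. This means that there are points $x_i$ and levels $y_i$, depending on the earlier signs, such that every $\omega\in\{\pm1\}^N$ has some $f_u$ with $\omega_i(f_u(x_i)-y_i)\ge\eta$ for all $i$. All levels lie in $[\eta,1-\eta]$.

Restrict to $\omega_1=+1$. Every $u$ used in this subtree is within $2\theta$ of the root, and every point of the subtree is within $4\theta$ of the root. Lift them to the representatives nearest to a fixed lift of the root. Since $6\theta<1/20$, the distance between a lifted $x_i$ and a lifted $u$ equals their quotient distance.

View the lifts as unit vectors $\tilde x_i,\tilde u\in\{\pm n^{-1/2}\}^n$. Then $f_u(x_i)$ is a nondecreasing, $(2\theta)^{-1}$-Lipschitz function of $\langle\tilde x_i,\tilde u\rangle$. So there are levels $y'_i$, depending on the earlier signs, with
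$$\omega_i(\langle\tilde x_i,\tilde u\rangle-y_i')\ge2\theta\eta .$$
Summing over $i\ge2$ and averaging over the signs gives
$$2\theta\eta(N-1)\le\mathbb E\Big\|\sum_{i\ge2}\omega_i\tilde x_i\Big\|\le\sqrt{N-1}.$$
Thus $N\le1+(100/\eta)^2$. ∎

## References

[1] X. Wang and T. F. Wong, "Privacy preserving event detection," arXiv:2312.00933.

[2] J. Kiefer, "K-sample analogues of the Kolmogorov–Smirnov and Cramér–v. Mises tests," *Ann. Math. Statist.*, 1959.

[3] A. Gretton, K. Borgwardt, M. Rasch, B. Schölkopf, and A. Smola, "A kernel two-sample test," *J. Mach. Learn. Res.*, 2012.

[4] M. Bun, R. Desai, and R. Ferreira Pinto Jr., "Testing distributions against bounded distinguishers," arXiv:2607.15645.

[5] O. Zeitouni and M. Gutman, "On universal hypotheses testing via large deviations," *IEEE Trans. Inf. Theory*, 1991.

[6] S. Zhu, B. Chen, Z. Chen, and P. Yang, "Asymptotically optimal one- and two-sample testing with kernels," *IEEE Trans. Inf. Theory*, 2021.

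[7] T. S. Han, "Hypothesis testing with multiterminal data compression," *IEEE Trans. Inf. Theory*, 1987.

[8] H. M. H. Shalaby and A. Papamarcou, "Multiterminal detection with zero-rate data compression," *IEEE Trans. Inf. Theory*, 1992.

[9] A. Andoni, T. Malkin, and N. S. Nosatzki, "Two party distribution testing: Communication and security," *Proc. ICALP*, 2019.

[10] G. R. Kurri, V. Narayanan, V. M. Prabhakaran, and K. R. Sahasranand, "Secure distributed hypothesis testing," arXiv:2605.29760.

[11] A. Kent, T. B. Berrett, and Y. Yu, "Locally differentially private two-sample testing," arXiv:2505.24811.

[12] N. Alon, R. Livni, M. Malliaris, and S. Moran, "Private PAC learning implies finite Littlestone dimension," *Proc. STOC*, 2019.

[13] M. Bun, R. Livni, and S. Moran, "An equivalence between private classification and online prediction," *Proc. FOCS*, 2020.

[14] "Separating online and private learnability using random graphs," arXiv:2612.36889.

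[15] I. Csiszár, "Sanov property, generalized I-projection and a conditional limit theorem," *Ann. Probab.*, 1984.

[16] M. Berta, L. Gavalakis, and I. Kontoyiannis, "A third information-theoretic approach to finite de Finetti theorems," *Proc. ISIT*, 2024.

[17] S. Halevi, Y. Ishai, E. Kushilevitz, and T. Rabin, "Additive randomized encodings and their applications," *Proc. CRYPTO*, 2023.

[18] N. Linial and A. Shraibman, "Lower bounds in communication complexity based on factorization norms," *Random Struct. Algorithms*, 2009.

[19] A. Andoni, R. Krauthgamer, and I. Razenshteyn, "Sketching and embedding are equivalent for norms," *Proc. STOC*, 2015.

[20] I. Issa, A. B. Wagner, and S. Kamath, "An operational approach to information leakage," *IEEE Trans. Inf. Theory*, 2020.

[21] B. Balle, G. Cherubin, and J. Hayes, "Reconstructing training data with informed adversaries," *Proc. IEEE Symp. Security and Privacy*, 2022.

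[22] B. Ghazi, N. Golowich, R. Kumar, and P. Manurangsi, "Sample-efficient proper PAC learning with approximate differential privacy," *Proc. STOC*, 2021.

[23] A. Rakhlin, K. Sridharan, and A. Tewari, "Online learning via sequential complexities," *J. Mach. Learn. Res.*, 2015.

[24] T. S. Han and S. Verdú, "Approximation theory of output statistics," *IEEE Trans. Inf. Theory*, 1993.

[25] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed. Cambridge Univ. Press, 2011.

[26] S. Khot and A. Naor, "Nonembeddability theorems via Fourier analysis," *Math. Ann.*, 2006.
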